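# Sure screening without identification: high-dimensional quantile regression with separable nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract:** When nonresponse depends on the outcome, the observed data need not determine which predictors enter a conditional quantile. We show that a short list containing all strong predictors can still be found. The model is partially linear and $s$-sparse, with bounded signal, a well-conditioned sub-Gaussian design and a regular error density. We are given $K$ candidates for the nuisance function and the response mechanism. Each candidate mechanism is separable: its log odds are bounded and contain no interaction between the outcome and the screened predictors. If the best candidate has error $\delta$, a list of $O(b^{-2})$ of the $p$ predictors retains every coefficient of size at least $b$, once $b$ exceeds a multiple of $\delta+\{(s\log(pn)+\log K)/n\}^{1/2}$. No instrument, consistent estimator of the mechanism or marginal signal condition is needed. For bounded $s$, small $b$ and $p,K\ge n$, this length is optimal, and below a small multiple of the threshold at least $\sqrt p/8$ predictors are needed. Without separability, half of all predictors may be needed. For exponential tilting with bounded $s$ and a $\nu$-Hölder density, the worst-case length has order $b^{-1/(1+\nu)}$. The general procedure is not computationally efficient. We give a fast one for bounded independent predictors that do not enter the candidate mechanisms.

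*Key words and phrases:* Feature screening, Minimax lower bound, Missing not at random, Model aggregation, Partial identification.

## 1. Introduction

Sure screening replaces a very large set of predictors by a short list that contains the active ones (Fan and Lv (2008)). In its standard form, it retains all variables with marginal signal at least $b$ in a list of length $O(b^{-2})$ (Fan and Song (2010)). He, Wang and Hong (2013) developed a version for conditional quantiles.

Xiong, Deng, Zhang and Wang (in press) studied screening in the model

$$Q_\tau(y\mid x)=q(u)+\beta^\top z,\qquad x=(u,z),\quad z\in\mathbb R^p, \tag{1.1}$$

when $y$ is subject to nonresponse and there are exponentially many candidates for $q$. They screen once for each candidate and prove that the union of the lists contains the active set. Their theorem requires a correct candidate, a marginal signal condition and a consistent estimator of the response mechanism. It does not bound the size of the union. They note that their data cannot reveal whether the nonresponse is ignorable, and they leave misspecified mechanisms as an open problem.

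Consistent estimation of the mechanism is the hardest of these requirements to meet. Let $r$ indicate that $y$ is observed, and put $\pi(x,y)=\Pr(r=1\mid x,y)$. A standard nonignorable model is

$$\operatorname{logit}\pi(x,y)=g(x)+h(u,y); \tag{1.2}$$

see Scharfstein, Rotnitzky and Robins (1999) and Kim and Yu (2011). We call (1.2) *separable*. In general, the observed law identifies neither $h$ nor the support of $\beta$.

Existing methods usually restore identification. They use an instrument (Shao and Wang (2016); see Bücker (2026) for weak instruments) or a generalized linear outcome model (Zhao, Yang and Ning (2018)). Deng, Yang and Wang (2022) reduce dimension through a surrogate subspace, but under heteroscedasticity the observed law can depend on all $p$ predictors even when $\beta$ is sparse. Ma et al. (2024) and Verchand et al. (2026) treat departures from random missingness as contamination and study estimation error. An error bound larger than $b$ does not yield a short list: the set $\{be_1,\dots,be_p\}$ has diameter $\sqrt2\,b$ and involves every coordinate.

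We ask whether screening needs identification at all, and how long the list must be without it. We know of no earlier answer. Under the conditions of Section 2.1, our contributions are as follows.

(i) We construct a utility vector that depends only on the observed law, has bounded Euclidean norm, and dominates every coefficient vector compatible with (1.2). Hence only $O(b^{-2})$ coordinates can reach size $b$ anywhere in the identified set, whatever the dimension or sparsity.

(ii) We obtain such a dominating vector from data, using exponentially many separable candidates, all of which may be wrong. This gives sure screening with a length that does not depend on $p$ or $K$.

(iii) For bounded sparsity we prove matching lower bounds for the length and the signal threshold. Length of order $b^{-2}$ can be necessary with one active predictor and an infinite sample. We also find the optimal length for exponential tilting.

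Section 2 presents the general theory. Section 3 gives shorter lists and a faster algorithm in two submodels, and Section 4 concludes. All proofs are in the supplementary materials.

## 2. Methodology and main results

We observe $n\ge2$ independent copies of $(x,o)$, where $o=(r,ry)$. Their common distribution $P$ is the *observed law*. Write $Q(x)$ for (1.1), and let

$$S_b=\{j:|\beta_j|\ge b\}.$$

The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Fix $\tau\in(0,1)$, $\nu\in(0,1]$ and $A\ge1$. Positive constants $c,C$ depend only on these three numbers and may change from line to line.

### 2.1 A utility that dominates the identified set

Let $\Sigma=E\operatorname{Cov}(z\mid u)$. We use the following conditions.

**(C.1)** For every unit vector $t$, $t^\top\Sigma t\ge1/A$ and $E[\exp\{(t^\top z)^2/A\}\mid u]\le2$ almost surely.

**(C.2)** Model (1.1) holds with $\sup|q|\le A$ and $\|\beta\|_2\le A$.

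**(C.3)** For every $x$, the error $y-Q(x)$ has a conditional density $f(\cdot\mid x)\le A$ with eighth moment at most $A$. On $[-1/A,1/A]$ this density is at least $1/A$ and is $\nu$-Hölder with constant $A$.

**(C.4)** The mechanism has the form (1.2) with $|g|\le A$ and $|h|\le A$.

Condition (C.1) allows the predictors to be correlated with one another and with $u$. Condition (C.2) is the usual bounded-signal assumption of screening. Condition (C.3) lets the error law depend on all of $x$, with no smoothness in $x$. In (C.4), $g$ and $h$ need only be measurable, and $h=0$ gives missingness at random. On the design and the density, these conditions are stronger than those of Xiong et al. They contain no assumption about marginal signals or identification.

Put $v=\Sigma^{-1}\{z-E(z\mid u)\}$, so that $\beta=E\{vQ(x)\}$. Consider the thought experiment of drawing $x$ once and then drawing $o_1,o_2,\dots$ independently from $P(\cdot\mid x)$. Define

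$$a_j(N)=\big\|E(v_j\mid u,o_1,\dots,o_N)\big\|_{L_2},\qquad U_j(P)=\sum_{l\ge0}2^{-l(1/2+\nu/8)}a_j(2^l). \tag{2.1}$$

The first term, $a_j(1)$, is an inverse regression utility in the sense of Li (1991). The later terms detect predictors that one outcome does not reveal. Replicates appear only in this definition and are never required of the data.

**Theorem 1.** *Let $P$ be the observed law of a model satisfying (C.1)–(C.3).*

(i) $\|U(P)\|_2\le C$.

(ii) *If a model satisfying (C.1)–(C.4) has coefficient $\beta'$ and observed law $P'$, then*

$$|\beta_j'|\le C\{U_j(P)+H(P,P')\},\qquad j=1,\dots,p.$$

*In particular, let $\mathcal B(P)$ be the set of coefficients of all models that satisfy (C.1)–(C.4) and have observed law $P$. If this set is nonempty, then*

$$\sum_{j=1}^p\ \sup_{\beta'\in\mathcal B(P)}(\beta_j')^2\le C. \tag{2.2}$$

**Remark 1.** The supremum in (2.2) is inside the sum, so each coordinate may use its own mechanism. The reason behind the bound is as follows. Given $N$ replicates and any $h$, one can compute $Q(x)$ to accuracy $N^{-1/2}$ without knowing $z$ or $g$. The same replicates serve every $h$, and they carry only $O(N)$ nats of information about $z$. They therefore cannot describe many more than $N$ coordinates at that accuracy.

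### 2.2 Aggregating the candidates

Let $(q_k,\pi_k)$, $k=1,\dots,K$, be candidates such that $\sup|q_k|\le A$ and $\pi_k$ satisfies (C.4). They are fixed, or fitted on a separate sample. Their error under the true model is

$$\delta=\min_k\big\{\|q-q_k\|_{L_2}+\|\pi-\pi_k\|_{L_2}\big\}.$$

The true $\pi$ need not be separable. The law of $x$ is unknown, but we assume that a known $\sigma$-finite measure dominates it. Let $\mathcal D$ be the set of all laws of $(x,o)$ dominated by the product of this measure and the natural measure for $o$, namely Lebesgue measure on $\{r=1\}$ plus an atom at $\{r=0\}$.

The law $P$ cannot be estimated uniformly in Hellinger distance, because the error density is an unrestricted function of $x$. We use instead the fact that a fixed quantile function and a fixed mechanism define a *convex* set of observed laws.

Let $m=(k,\beta_m)$ range over all pairs with $\beta_m\in n^{-1}\mathbb Z^p$ and $\|\beta_m\|_2\le A$. Let $\mathcal C_m\subset\mathcal D$ consist of the observed laws of all models that

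- have quantile function $Q_m=q_k(u)+\beta_m^\top z$ and mechanism $\pi_k$, and
- satisfy (C.1), and satisfy (C.3) with the larger constant $A'$ of Lemma 4.

Put $d_m(P)=\inf_{P'\in\mathcal C_m}H(P,P')$. Let $C_*$ be a constant for which both parts of Theorem 1 hold with $A'$ in place of $A$, and define

$$\Theta=\{\theta\in[0,\infty)^p:\|\theta\|_2\le C_*^2\},\qquad \ell_m(\theta)=C_*^{-2}\max_j(|\beta_{m,j}|-\theta_j)_+^2. \tag{2.3}$$

**Algorithm 1: Aggregated screening utility**

*Input:* The observations, the candidates, and $(A,\tau,\nu)$.

*Output:* A utility vector $\hat\theta\in\Theta$.

1. Set $\lambda_m^1=(3K)^{-1}(2Apn)^{-\|\beta_m\|_0}$.
2. For $i=1,\dots,n$, use $\lambda^i$ alone to choose $\theta^i\in\Theta$ and functions $\phi_m(x,o)\ge\lambda_m^i/n$, with $\sum_m\phi_m\le1$, such that for all $m$ and all $P'\in\mathcal D$,
$$\sqrt{1-1/n}\;E_{P'}\sqrt{\lambda_m^i/\phi_m}\ \le\ 1-\ell_m(\theta^i)/32+d_m^2(P')/4. \tag{2.4}$$
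Let $\lambda_m^{i+1}$ be $\phi_m(x_i,o_i)$ rounded down to an integer power of $1-1/n$.
3. Return $\hat\theta=n^{-1}\sum_i\theta^i$.

Step 2 is an infinite-dimensional convex feasibility problem, and Lemma 3 shows that it has a solution. For an integer $s\ge\max(1,\|\beta\|_0)$ and $\alpha\in(0,1)$, put

$$\varepsilon_n=\delta+\sqrt{\frac{s\log(pn)+\log(K/\alpha)}n}.$$

**Theorem 2** (Sure screening without identification)**.** *Suppose that the true model satisfies (C.1)–(C.3), and that the candidates and the dominating measure are as above. Then $\|\hat\theta\|_2\le C$ always. With probability at least $1-\alpha$,*

$$|\beta_j|\le\hat\theta_j+C\varepsilon_n\qquad\text{for all }j.$$

*On this event, simultaneously for all $b\ge2C\varepsilon_n$, the list $\hat S_b=\{j:\hat\theta_j\ge b/2\}$ satisfies*

$$S_b\subset\hat S_b,\qquad |\hat S_b|\le4C^2b^{-2}.$$

**Remark 2.** The algorithm does not use $s$, $\delta$ or $b$. A union of one list per candidate can contain $\min(p,Ks)$ variables. In Theorem 2, $K$ does not affect the length and enters the threshold only through $\log K$. When $b$ is a sufficiently large multiple of $\varepsilon_n$, the customary length $n/\log n$ is enough.

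**Remark 3.** Infinite families are covered by nets. Suppose that $y$ and the coordinates of $x$ are bounded, and that $u$ has fixed dimension. Let the log odds be linear in $(x,y)$, with $s$ nonzero coefficients of bounded $\ell_1$ norm. A grid of mesh $1/n$ then contributes $O(s\log(pn))$ to $\log K$ and $O(s/n)$ to $\delta$. Replacing the linear term in $y$ by an unknown function of bounded Lipschitz norm adds $O(n^{-1/3})$ to $\varepsilon_n$.

### 2.3 Optimality

In all lower bounds, $u$ is constant and $z$ is known to be uniform on $\{-1,1\}^p$. We assume that $A$ exceeds a constant $A_0(\tau)$, and write $\tau_0=\min(\tau,1-\tau)$. Call a procedure $\hat S$ *valid* on a class of models if $\Pr(S_b\subset\hat S)\ge1/2$ throughout the class.

**Theorem 3.** *Let $0<b\le\tau_0/16$, and consider models satisfying (C.1)–(C.3) with $\|\beta\|_0\le1$. For every $K$ there are $K$ candidates, with $q_k=0$ and $\pi_k$ depending only on $y$, for which (i) and (ii) hold.*

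(i) *Let $D=\min\{p,K,\lfloor\tau_0^2/(256b^2)\rfloor\}$. There are $D$ models with $\delta=0$ and coefficients $be_1,\dots,be_D$ that share one observed law. Under this law, every procedure valid on these models has $E|\hat S|\ge D/2$, for every $n$.*

(ii) *Every procedure valid on the models with $\delta=0$ satisfies, under one of them,*

$$E|\hat S|\ge\frac{p}{4\{1+K^{-1}\exp(32nb^2/\tau_0)\}}.$$

(iii) *There are also $p$ models with $q=0$ and coefficients $be_1,\dots,be_p$ that share one observed law. Their mechanisms are nonseparable and lie uniformly within $2b/\tau_0$ of $1/2$. Every procedure valid on them has $E|\hat S|\ge p/2$.*

Part (iii) has two consequences. Separability of the candidates cannot be dropped from Theorem 2, and neither can the term $\delta$.

Let $D^*$ be the smallest integer with the following property. For every dominating measure and every family of $K$ candidates as in Section 2.2, some procedure returns at most $D^*$ indices and is valid on all $s$-sparse models that satisfy (C.1)–(C.3) and have candidate error at most $\delta$.

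**Corollary 1.** *Fix $s\ge1$ and $A\ge A_0(\tau)$. Let $p,K\ge n$ and $0<b\le\tau_0/16$, and put $b^*=\delta+\{\log(pK)/n\}^{1/2}$. There are constants $c$ and $C_s$ such that*

$$D^*\asymp b^{-2}\quad\text{if }b\ge C_sb^*,\qquad\qquad D^*\ge\sqrt p/8\quad\text{if }b\le cb^*.$$

## 3. Improving length and speed

### 3.1 Exponential tilting

The mechanisms in Theorem 3(i) oscillate rapidly in $y$. A common model in applications has only one unknown outcome coefficient:

$$\operatorname{logit}\pi_k(x,y)=g_k(x)+\gamma_kh_0(y),\qquad |g_k|\le A,\quad|\gamma_k|\le A, \tag{3.1}$$

where $h_0$ is known and $|h_0|\le1$. Here the list can be much shorter, but it must still grow polynomially in $1/b$.

**Theorem 4.** (i) *In the setting of Theorem 2, suppose that all candidates have the form (3.1) and that $C\varepsilon_n\le b\le1$. A procedure using $s$ and $b$ returns at most $Cs\,b^{-1/(1+\nu)}$ indices and retains $S_b$ with probability at least $1-\alpha$.*

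(ii) *Let $A\ge A_0(\tau)$ and $h_0(y)=y$ on $[-1,1]$. For every integer $1\le D\le\min\{p,cb^{-1/(1+\nu)}\}$, there are $D$ models satisfying (C.1)–(C.3) and (3.1), with coefficients $be_1,\dots,be_D$, that share one observed law.*

Thus, for Lipschitz densities and bounded sparsity, one unidentified tilting coefficient costs a list of length of order $b^{-1/2}$ in the worst case.

### 3.2 A fast algorithm

Suppose that the candidate mechanisms depend only on $(u,y)$. The next procedure takes $O(Knp)$ operations, the same order as $K$ marginal screens. It runs iterative hard thresholding (Jain, Tewari and Kar (2014)) for each candidate, after deleting small gradient coordinates.

**Algorithm 2: Union of thresholded gradient paths**

*Input:* The observations, the candidates, $s$, $b$, and constants $c_0,c_1,C_1,C_2$.

*Output:* A list $\hat S$.

1. Split the sample into $T=\lceil C_1\log n\rceil$ blocks of size $\lfloor n/T\rfloor$. Put $\varsigma=c_1b/\sqrt s$, $s'=\lceil C_2s\rceil$ and $\beta_k^0=0$.
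2. For $t=1,\dots,T$ and each $k$, average over block $t$ the vector
$$z\,\frac r{\pi_k(u,y)}\Big[I\{y\le q_k(u)+z^\top\beta_k^{t-1}\}-\tau\Big].$$
Set to zero its coordinates of absolute value below $\varsigma$, and call the result $\tilde G_k^t$. Obtain $\beta_k^t$ by keeping the $s'$ coordinates of $\beta_k^{t-1}-c_0\tilde G_k^t$ that are largest in absolute value.
3. Return the union of the supports of all $\tilde G_k^t$.

**Theorem 5.** *Assume (C.1)–(C.3). Suppose that, given $u$, the $z_j$ are independent, centered and bounded by $A$. Let the candidates be as in Section 2.2, with each $\pi_k$ depending only on $(u,y)$. The constants of Algorithm 2 can be chosen so that, if*

$$C\sqrt s\,\Big\{\delta+\sqrt{\log n\,\log(pnK/\alpha)/n}\Big\}\le b\le1,$$

*then with probability at least $1-\alpha$ we have $S_b\subset\hat S$ and $|\hat S|\le Cs\,b^{-2}$.*

The examples in Theorem 3(i)–(ii) belong to this submodel. For bounded $s$ and $p,K\ge n$, Algorithm 2 therefore attains the optimal length, and the optimal threshold up to a factor $\sqrt{\log n}$.

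## 4. Conclusion

Under (C.1)–(C.3) and with separable candidates, sure screening does not require an identified response mechanism. The lack of identification is paid for in list length. For bounded sparsity, the worst-case length has order $b^{-1/(1+\nu)}$ under exponential tilting and $b^{-2}$ under general separable mechanisms. It has order $p$ once interactions with the outcome are allowed.

Two questions remain. We have not determined the best dependence of the threshold, or of the tilting length, on a growing $s$. We also do not know whether the guarantee of Algorithm 1 can be attained efficiently for correlated designs and general $g$.

## Supplementary materials

### A. Proof of Theorem 1

We first record four facts. By the Cauchy–Schwarz inequality,

$$|E_P\psi-E_{P'}\psi|\le H(P,P')\big(\|\psi\|_{L_2(P)}+\|\psi\|_{L_2(P')}\big). \tag{A.1}$$

For two laws of a pair, let $H_x$ be the distance between their conditional laws given the first component $x$. Then

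$$E_PH_x^2\le4H^2(P,P'). \tag{A.2}$$

Indeed, the left side is the squared distance from $P$ to the law with the marginal of $P$ and the conditional laws of $P'$. That law is within $H(P,P')$ of $P'$.

Next, suppose that $E(e^{t^\top v}\mid w)\le e^{C_0\|t\|^2}$ for all $t$. The Donsker–Varadhan inequality bounds $t^\top E(v\mid w,Y)-C_0\|t\|^2$ by the Kullback–Leibler divergence of the law of $v$ given $(w,Y)$ from its law given $w$. Optimizing over $t$ and averaging, as in Russo and Zou (2016), gives

$$E\|E(v\mid w,Y)\|_2^2\le4C_0\,\mathcal I(v;Y\mid w), \tag{A.3}$$

where $\mathcal I$ denotes mutual information.

Finally, let $\Lambda$ give mass $1/2$ to $\{r=0\}$ and density $(1+|y|)^{-2}/4$ on $\{r=1\}$. Whatever the mechanism, (C.3) gives $dP(\cdot\mid x)/d\Lambda\le4A(1+|ry|)^2$. Conditions (C.1)–(C.3) give $E|y|^8\le C$. Hence

$$\mathcal I(z;o_1,\dots,o_N\mid u)\le N\,E\,\mathrm{KL}\{P(\cdot\mid x)\,\|\,\Lambda\}\le CN. \tag{A.4}$$

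*Proof of part (i).* By (C.1), $v$ is centered and sub-Gaussian given $u$. Thus (A.3) and (A.4) give $\sum_ja_j^2(N)\le CN$. The triangle inequality gives $\|U(P)\|_2\le C\sum_l2^{-l\nu/8}\le C$. ∎

For part (ii) we combine a Bahadur (1966) expansion with the antithetic multilevel differences of Blanchet and Glynn (2015).

**Lemma 1.** *Under (C.1)–(C.4) there are functions $D_l$ of $(u,o_1,\dots,o_{2^l})$, $l\ge0$, such that*

$$\|D_l\|_{L_4}\le C2^{-l(1/2+\nu/8)},\qquad \sum_{l\le L}E(D_l\mid x)\to Q(x)\ \text{ in }L_2.$$

*Proof.* Condition on $x$. Put $w(y)=e^{-h(u,y)}$, $\kappa=e^{-g(x)}$ and

$$G_1(t)=E\{rI(y\le t)\mid x\},\qquad G_2(t)=E\{rw(y)I(y\le t)\mid x\}.$$

Since $1/\pi=1+\kappa w$, the distribution function of $y$ is $F=G_1+\kappa G_2$. Therefore $\kappa=\{1-G_1(\infty)\}/G_2(\infty)$. Both $G_i$ are Lipschitz with constant $C$, and $G_2(\infty)\ge c$.

Let $\hat G_i$ be the empirical versions based on $N$ replicates, and define

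$$\hat\kappa=\frac{1-\hat G_1(\infty)}{\hat G_2(\infty)},\qquad \hat F=\hat G_1+\hat\kappa\hat G_2,\qquad T_N=\inf\{t:\hat F(t)\ge\tau\}.$$

Set $T_N=0$ if no replicate responds. The statistic $T_N$ is a function of $(u,o_1,\dots,o_N)$ alone. This is the step that uses separability.

Define the bounded, conditionally centered variables

$$\zeta=\frac{1-r-\kappa rw(y)}{G_2(\infty)},\qquad \xi=r\{1+\kappa w(y)\}I(y\le Q)-\tau+G_2(Q)\zeta.$$

Write $\bar\zeta,\bar\xi$ for their averages over the replicates, and put $f_0=f(0\mid x)$. We claim that

$$T_N=Q-\bar\xi/f_0+R_N,\qquad \|R_N\|_{L_4}\le CN^{-1/2-\nu/8}, \tag{A.5}$$

where the norm also averages over $x$.

Let $\eta=N^{-1/2+\nu/16}$. Consider first the event that $|\hat G_i-G_i|\le\eta$ at $Q$ and at $\infty$, for $i=1,2$. On this event $|\bar\xi|\le C_0\eta$ and $|\bar\zeta|\le C_0\eta$. For large $N$ we also have $\hat\kappa-\kappa=\bar\zeta+O(\eta^2)$.

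Let $W=[Q-2AC_0\eta,\ Q+2AC_0\eta]$. Let $\mathcal E$ be the intersection of the first event with

$$\sup_{t\in W}\big|(\hat G_i-G_i)(t)-(\hat G_i-G_i)(Q)\big|\le C\eta^{3/2},\qquad i=1,2.$$

Each summand in this increment is bounded and has variance $O(\eta)$. Apply Bernstein's inequality on a grid of mesh $\eta^{3/2}$, and use monotonicity between grid points. With Hoeffding's inequality for the first event, this gives

$$\Pr(\mathcal E^c\mid x)\le CN\exp(-cN^{\nu/8}).$$

On $\mathcal E$, uniformly for $t\in W$,

$$\hat F(t)=F(t)+\bar\xi+O(\eta^{3/2})=\tau+f_0(t-Q)+\bar\xi+O(\eta^{1+\nu/2}).$$

The point $Q-\bar\xi/f_0$ lies in the middle half of $W$. For $N$ above a constant, monotonicity of $\hat F$ therefore gives $|R_N|\le C\eta^{1+\nu/2}\le CN^{-1/2-\nu/8}$ on $\mathcal E$.

In all cases $|R_N|\le\max_i|r_iy_i|+|Q|+C$, which has $L_8$ norm at most $CN^{1/8}$. Hölder's inequality handles $\mathcal E^c$, and the same bound handles bounded $N$. This proves (A.5).

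Put $D_0=T_1$. For $l\ge1$, let $D_l$ be $T_{2^l}$ minus the average of the two copies of $T_{2^{l-1}}$ computed from the two halves of the replicates. The terms $Q-\bar\xi/f_0$ cancel, so (A.5) gives the norm bound. Finally,

$$\sum_{l\le L}E(D_l\mid x)=E(T_{2^L}\mid x)=Q+E(R_{2^L}\mid x),$$

which converges to $Q$ in $L_2$. ∎

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be laws of $(V,Y)$ at Hellinger distance $H$. Suppose that the real variable $V$ has $L_4$ norm at most $M$ under both. Then every function $D$ of $Y$ satisfies*

$$|E'(VD)|\le\|D\|_{L_4(\mathbb P')}\big\{2\|E(V\mid Y)\|_{L_2(\mathbb P)}+7MH\big\}.$$

*Proof.* Normalize $\|D\|_{L_4(\mathbb P')}=1$. Let $G$ be the set where the density of $Y$ under $\mathbb P'$ is at most four times its density under $\mathbb P$. Then $\mathbb P'(G^c)\le4H^2$, so $|E'(VDI_{G^c})|\le2MH$.

Let $\mathbb P^*$ draw $Y$ from $\mathbb P'$, and then $V$ given $Y$ from $\mathbb P$. By (A.2), $H(\mathbb P',\mathbb P^*)\le2H$. On $G$ we have $\mathbb P^*\le4\mathbb P$. Therefore

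$$|E^*(VDI_G)|\le2\|E(V\mid Y)\|_{L_2(\mathbb P)},\qquad \|VDI_G\|_{L_2(\mathbb P^*)}\le\sqrt2\,M.$$

By (A.1), $|E'(VDI_G)-E^*(VDI_G)|\le2(1+\sqrt2)MH$. Adding the three bounds proves the lemma. ∎

*Proof of part (ii).* Give the primed model the design of $P$, keeping its conditional laws. It still satisfies (C.1)–(C.4), with the same $\beta'$. Denote its expectation by $E'$. Lemma 1 gives

$$\beta_j'=E\{v_jQ'(x)\}=\sum_{l\ge0}E'(v_jD_l).$$

By (A.2) and subadditivity of $H^2$ over products, the two laws of $(x,o_1,\dots,o_N)$ are within $2\sqrt N\,H(P,P')$. Apply Lemma 2 with $V=v_j$ and $Y=(u,o_1,\dots,o_{2^l})$. We obtain

$$|\beta_j'|\le C\sum_{l\ge0}2^{-l(1/2+\nu/8)}\{a_j(2^l)+2^{l/2}H(P,P')\}\le C\{U_j(P)+H(P,P')\}.$$

Taking $P'=P$ and using part (i) gives (2.2). ∎

### B. Proof of Theorem 2

The next lemma is close to the online estimation of convex hypotheses in Appel and Kosoy (2025). Choosing the update by a minimax argument follows the idea of Lattimore and György (2021).

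We use the following form of the minimax theorem of K. Fan (1953). Consider a family of real, convex, lower semicontinuous functions on a compact convex set. If every finite convex combination of them has minimum at most zero, then some point makes all of them at most zero.

**Lemma 3.** *Let $\mathcal C_m\subset\mathcal D$ be finitely many nonempty convex sets. Let $\Theta\subset\mathbb R^p$ be compact and convex, and let the functions $\ell_m\ge0$ be continuous and convex on $\Theta$. Suppose that*

$$\text{for each }P\in\textstyle\bigcup_m\mathcal C_m\text{, some }\theta\in\Theta\text{ has }\ell_m(\theta)\le d_m^2(P)\text{ for all }m. \tag{B.1}$$

*Then Steps 2–3 of Algorithm 1 are well defined for any positive initial weights of sum at most one. For every $P\in\mathcal D$ and every $m$, with probability at least $1-\alpha$,*

$$\ell_m(\hat\theta)\le8d_m^2(P)+\frac{16}n\log\frac{16}{\lambda_m^1\alpha^2}. \tag{B.2}$$

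*Proof.* We first extend (B.1) to any $P\in\mathcal D$. Choose $P_0\in\bigcup_m\mathcal C_m$ with $H(P,P_0)\le\min_md_m(P)+\epsilon$. Then $d_m(P_0)\le2d_m(P)+\epsilon$ for all $m$. Letting $\epsilon\to0$ and using compactness, we find $\theta(P)\in\Theta$ with $\ell_m\{\theta(P)\}\le4d_m^2(P)$ for all $m$.

Next fix positive weights $\lambda_m$ of sum at most one. The admissible vectors $(\phi_m)$ form a convex, weak-* compact subset of a product of $L_\infty$ spaces. The map $\phi_m\mapsto E_{P'}\phi_m^{-1/2}$ is the supremum of its tangent affine maps. It is therefore convex and weak-* lower semicontinuous.

By the minimax theorem, it suffices to satisfy any one finite convex combination of the inequalities (2.4). The function $d_m^2$ is convex, because $H^2$ is jointly convex and $\mathcal C_m$ is convex. We may thus merge the laws attached to the same $m$. The combination then has weights $\omega_m$ and one law $P_m$ for each $m$.

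Put $\bar P=\sum_m\omega_mP_m$ and $H_m=H(P_m,\bar P)$, and choose

$$\phi_m=(1-1/n)\,\omega_m\frac{dP_m}{d\bar P}+\frac{\lambda_m}n,\qquad\theta=\theta(\bar P).$$

The derivative is taken as zero where the density of $\bar P$ vanishes. By Cauchy–Schwarz, the combined left side of (2.4) is at most

$$\sum_m\sqrt{\lambda_m\omega_m}\,(1-H_m^2/2)\le\Big\{\sum_m\omega_m(1-H_m^2/2)\Big\}^{1/2}\le1-\frac14\sum_m\omega_mH_m^2.$$

Also $\ell_m(\theta)\le4d_m^2(\bar P)\le8H_m^2+8d_m^2(P_m)$. Hence the combined right side is at least $1-\frac14\sum_m\omega_mH_m^2$, and (2.4) is feasible. Modify $\phi$ on a null set so that its constraints hold everywhere. Rounding leaves only countably many possible weight vectors, so fixing one solution for each makes the algorithm measurable.

Now let the data have law $P$. Since $\lambda_m^{i+1}\ge(1-1/n)\phi_m(x_i,o_i)$, inequality (2.4) gives

$$E\Big[\sqrt{\lambda_m^i/\lambda_m^{i+1}}\ \Big|\ \text{past}\Big]\le(1-1/n)^{-1}\exp\{-\ell_m(\theta^i)/32+d_m^2(P)/4\}.$$

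Iterate this bound, using $\lambda_m^{n+1}\le1$ and $(1-1/n)^{-n}\le4$. The result is

$$E\exp\Big\{\sum_i\ell_m(\theta^i)/32-nd_m^2(P)/4\Big\}\le4/\sqrt{\lambda_m^1}.$$

Markov's inequality and convexity of $\ell_m$ give (B.2). ∎

**Lemma 4.** *There is $A'\ge A$, depending only on $(A,\tau)$, with the following property. If the true model satisfies (C.1)–(C.3) and $P\in\mathcal D$, then every $\mathcal C_m$ is nonempty and convex, and*

$$d_m(P)\le C\big(\|Q-Q_m\|_{L_2}+\|\pi-\pi_k\|_{L_2}\big).$$

*Proof.* Mix the full-data laws of two models that define points of $\mathcal C_m$. The mechanism remains $\pi_k$. The conditional error density is an $x$-dependent convex combination of the two densities, so the quantile and (C.3) are preserved. The exponential bound in (C.1) is preserved in the same way. The lower bound is preserved because $t^\top\Sigma t=\inf_aE\{t^\top z-a(u)\}^2$ is concave in the law. Thus $\mathcal C_m$ is convex.

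We now construct a point of $\mathcal C_m$ near $P$, keeping the true design. First replace $\pi$ by $\pi_k$. In squared Hellinger distance, this moves the full-data law by at most

$$E\frac{(\pi-\pi_k)^2}{\pi_k(1-\pi_k)}\le C\|\pi-\pi_k\|_{L_2}^2.$$

Next put $\Delta=Q_m(x)-Q(x)$. Fix an odd Lipschitz function $\varphi$, supported on $[-1/(2A),1/(2A)]$, with $\int_{-\infty}^0\varphi=1$. Let $c_0\le1/(2A)$ satisfy $Ac_0\sup|\varphi|\le1/(2A)$. If $|\Delta|\le c_0$, give $y-Q_m(x)$ the density

$$e\mapsto f(e+\Delta\mid x)+t\varphi(e),\qquad t=\tau-\int_{-\infty}^{\Delta}f(e\mid x)\,de.$$

Here $|t|\le A|\Delta|$. This density has $\tau$-quantile zero and satisfies (C.3) with a suitable $A'$. The squared conditional distance moved is at most $At^2\int\varphi^2\le C\Delta^2$.

If $|\Delta|>c_0$, use the uniform density on $[-\tau,1-\tau]$. The squared distance moved is then at most $2\le C\Delta^2$. Integrate over $x$, and note that passing to observed laws does not increase $H$. ∎

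*Proof of Theorem 2.* For $P\in\bigcup_m\mathcal C_m$, Theorem 1 shows that $\theta=C_*U(P)$ belongs to $\Theta$ and satisfies (B.1) for the losses (2.3). At most $\binom pt(2An)^t$ grid vectors have exactly $t$ nonzero entries. Hence the initial weights sum to at most $e/3<1$.

Choose the best candidate $k$, and let $\beta_m$ be $\beta$ rounded toward zero. Then $\|\beta_m-\beta\|_2\le\sqrt s/n$, so Lemma 4 gives $d_m(P)\le C\varepsilon_n$. By (B.2), $\ell_m(\hat\theta)\le C\varepsilon_n^2$ with probability at least $1-\alpha$. Since $|\beta_j|\le|\beta_{m,j}|+1/n$, the coordinatewise bound follows. The length bound follows from $\|\hat\theta\|_2\le C$. ∎

### C. Proofs of Theorem 3 and Corollary 1

Let $J=[\tau_0/2,\tau_0]$, and let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform probability law on $J$. Let $R_1,R_2,\dots$ be the Rademacher functions on $J$. Extend them evenly to $-J$ and by zero elsewhere. Put $a=8b/\tau_0\le1/2$. The candidates are

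$$q_k=0,\qquad\pi_k(y)=\{2+R_k(y)/2\}^{-1}.$$

Let $\eta_z$ be an even function supported on $J\cup(-J)$, with $|\eta_z|\le1$, $\langle\eta_z,1\rangle=0$ and $|\langle\eta_z,R_k\rangle|\le a$. Give $y$ the conditional density

$$\{1+\operatorname{sign}(y)\eta_z(y)\}\{1+R_k(y)/4\},\qquad y\in[-\tau,1-\tau].$$

This density integrates to one. For $|t|\le\tau_0/2$, its distribution function is $\tau+t-\tau_0\langle\eta_z,R_k\rangle/8$. Hence

$$Q(x)=\tau_0\langle\eta_z,R_k\rangle/8. \tag{C.5}$$

Under mechanism $\pi_k$, the observed density on $\{r=1\}$ is $\{1+\operatorname{sign}(y)\eta_z(y)\}/2$, and $\Pr(r=0\mid z)=1/2$. The observed law thus does not depend on $k$. In each case below $Q$ is linear, and (C.1)–(C.4) hold for $A\ge A_0(\tau)$.

*Part (i).* We use the complex Riesz product of Salem and Zygmund (1947):

$$\eta_z=\frac12\operatorname{Im}\prod_{j\le D}(1+2\mathrm i\,az_jR_j).$$

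Since $4a^2D\le1$, we have $|\eta_z|\le\frac12(1+4a^2)^{D/2}<1$. Independence of the $R_j$ on $J$ gives $\langle\eta_z,1\rangle=0$ and $\langle\eta_z,R_k\rangle=az_k$ for $k\le D$. By (C.5), mechanism $k$ has $Q=bz_k$. A valid procedure must therefore include each $k\le D$ with probability at least $1/2$ under the common observed law.

*Part (ii).* Let $P_0$ be the observed law for $\eta_z=0$. Let $P_{jk}$ be the observed law for $\eta_z=az_jR_k$ and mechanism $k$, whose quantile is $bz_j$. Its likelihood ratio with respect to $P_0$ is $L_{jk}=1+ra\,z_j\operatorname{sign}(y)R_k(y)$, and

$$E_0(L_{jk}L_{jk'})=1+(32b^2/\tau_0)\,I(k=k').$$

The likelihood ratio $\bar L_j$ of $K^{-1}\sum_kP_{jk}^{\otimes n}$ therefore satisfies $E_0\bar L_j^2\le1+K^{-1}\exp(32nb^2/\tau_0)$. Validity and Cauchy–Schwarz give

$$1/4\le E_0\bar L_j^2\cdot P_0^{\otimes n}(j\in\hat S).$$

Summing over $j$ proves the claim.

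*Part (iii).* Put $t_j=(a/2)z_j\operatorname{sign}(y)I(|y|\in J)$. Give $y$ the density $1+t_j/2$ on $[-\tau,1-\tau]$, and use the mechanism $(2+t_j)^{-1}$. The quantile is $bz_j$, the observed law is $P_0$, and $|\pi-1/2|\le a/4=2b/\tau_0$. Every $j$ must be included with probability at least $1/2$ under $P_0$. ∎

*Proof of Corollary 1.* If $b\ge C_sb^*$, Theorem 2 with $\alpha=1/2$ gives $D^*\le Cb^{-2}$. In this range $b^{-2}\le n\le\min(p,K)$, so Theorem 3(i) gives $D^*\ge cb^{-2}$.

If $b\le cb^*$ with $c$ small, then either $2b/\tau_0\le\delta$ or $32nb^2/\tau_0\le\frac12\log(pK)$. In the first case, apply Theorem 3(iii) with every candidate equal to $(0,1/2)$. In the second, Theorem 3(ii) gives $D^*\ge p/\{4(1+\sqrt p)\}\ge\sqrt p/8$. ∎

### D. Proof of Theorem 4

**Lemma 5.** *Under (3.1), let $P_i\in\mathcal C_{m_i}$ have coefficient $\beta^{(i)}$ and tilt $\gamma_i$, for $i=0,1$. There is a vector $\dot\beta$, depending only on model 0, such that whenever $|\gamma_1-\gamma_0|\le c$,*

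$$\|\beta^{(1)}-\beta^{(0)}-(\gamma_1-\gamma_0)\dot\beta\|_\infty\le C\{H(P_0,P_1)+|\gamma_1-\gamma_0|^{1+\nu}\}.$$

*Proof.* With all expectations conditional on $x$, define

$$F_i^\gamma(t)=E_i\{rI(y\le t)\}+E_i(1-r)\,\frac{E_i\{re^{-\gamma h_0(y)}I(y\le t)\}}{E_i\{re^{-\gamma h_0(y)}\}}.$$

Then $F_i^{\gamma_i}$ is the full-data distribution function of model $i$. The denominators are bounded below, so $\sup_t|F_1^\gamma-F_0^\gamma|\le CH_x$ for $|\gamma|\le A$.

Put $\sigma=\gamma_1-\gamma_0$. Taylor expansion gives $F_0^{\gamma_1}(t)=F_0^{\gamma_0}(t)+\sigma B(t)+O(\sigma^2)$. The function $B$ is bounded, and it is Lipschitz because the density is bounded. Evaluating at the quantile $Q_1$ of model 1 gives

$$F_0^{\gamma_0}(Q_1)-\tau+\sigma B(Q_1)=O(\sigma^2+H_x).$$

When $|\sigma|$ and $H_x$ are below a small constant, the lower bound in (C.3) implies $|Q_1-Q_0|\le C(|\sigma|+H_x)$. The Hölder condition then gives

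$$Q_1-Q_0+\sigma B(Q_0)/f_0=O(H_x+|\sigma|^{1+\nu}),$$

where $f_0$ is the error density of model 0 at zero.

Multiply by $v_j$ and integrate, both under the design of $P_0$. By (A.2), the set where $H_x$ is not small has probability at most $CH^2(P_0,P_1)$. Since $v_j$, $Q_0$ and $Q_1$ have bounded $L_4$ norms, this set contributes at most $CH(P_0,P_1)$. Take $\dot\beta=-E\{vB(Q_0)/f_0\}$. ∎

*Part (i).* Restrict the indices $m$ to $\|\beta_m\|_0\le s$. Given $P$, call $m$ *near* if $d_m(P)<c_1b$. Let $S(P)$ contain every $j$ such that $|\beta_{m,j}|\ge b/2$ for some near $m$.

Partition $[-A,A]$ into at most $Cb^{-1/(1+\nu)}$ intervals of length at most $c_1b^{1/(1+\nu)}$. In each interval that contains the tilt of a near index, select near indices $m_-$ and $m_+$ with the smallest and largest tilt.

Let $m$ be any near index in that interval. Apply Lemma 5 twice, with $m$ as model 0, and take the convex combination that cancels $\dot\beta$. For some $t\in[0,1]$ and small $c_1$,

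$$\|\beta_m-t\beta_{m_-}-(1-t)\beta_{m_+}\|_\infty\le Cc_1b<b/2.$$

Every coordinate of $\beta_m$ of size at least $b/2$ thus lies in the support of $\beta_{m_-}$ or $\beta_{m_+}$. Hence $|S(P)|\le D:=Cs\,b^{-1/(1+\nu)}$.

Now run Algorithm 1 with

$$\Theta=\Big\{\theta\in[0,1]^p:\sum_j\theta_j\le D\Big\},\qquad \ell_m(\theta)=c_1^2b^2\max_{j:\,|\beta_{m,j}|\ge b/2}(1-\theta_j),$$

where an empty maximum is zero. The indicator vector of $S(P)$ satisfies (B.1).

Take the index $m$ used in the proof of Theorem 2. When $b$ is a large enough multiple of $\varepsilon_n$, (B.2) gives $\ell_m(\hat\theta)<c_1^2b^2/2$ with probability at least $1-\alpha$. Each $j\in S_b$ has $|\beta_{m,j}|\ge b-1/n\ge b/2$, and so has $\hat\theta_j>1/2$. At most $2D$ coordinates of $\hat\theta$ exceed $1/2$.

*Part (ii).* Put $\gamma_j=j/D$. For a density $\rho$ on $[-1,1]$, let

$$Z_j=\int\rho(y)e^{-\gamma_jy}\,dy,\qquad f_j(y)=\tfrac12\rho(y)\{1+e^{-\gamma_jy}/Z_j\}.$$

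Take $f_j$ as the density of $y$, and take $\operatorname{logit}\pi=\log Z_j+\gamma_jy$. The observed density on $\{r=1\}$ is then $\rho/2$ for every $j$.

Let $t_j$ be the $\tau$-quantile of $f_j$ when $\rho=1/2$. These points lie in a compact subinterval of $(-1,1)$ that depends only on $\tau$. On that subinterval, the derivative of the distribution function with respect to $\gamma$ is

$$-\tfrac12\operatorname{Cov}_\gamma\{y,I(y\le t)\}\ge c,$$

where the covariance is under the tilted uniform law. The $t_j$ are therefore at least $c/D$ apart.

Put $\omega=c_2/D$, with $c_2$ so small that the intervals $[t_j-\omega,t_j+\omega]$ are disjoint and lie in $(-1,1)$. Let $\varphi$ be odd, Lipschitz and supported on $[-1,1]$, with $|\varphi|\le2$ and $\int_{-1}^0\varphi=1$. Consider

$$\rho(y)=\frac12+\sum_{i\le D}a_i\,\varphi\Big(\frac{y-t_i}\omega\Big),\qquad|a_i|\le a^*:=\omega^\nu/8.$$

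These densities take values in $[1/4,3/4]$ and are uniformly $\nu$-Hölder on $[-1,1]$. Each full bump integrates to zero against the constant function, and to $O(\omega^2)$ against $e^{-\gamma_jy}$. Consequently

$$\int_{-1}^{t_j+bz_j}f_j-\tau=\kappa_ja_j\omega+O(a^*D\omega^2+b),\qquad\kappa_j\ge1/2.$$

Choose $c_2$ small, and then choose the constant $c$ in the theorem small. The remainder is then below $a^*\omega/4$, so the $j$th expression has the sign of $a_j$ on the faces $a_j=\pm a^*$.

By the Poincaré–Miranda theorem, for every $z$ some vector $a(z)$ makes all $D$ expressions zero. With this choice, model $j$ has quantile $t_j+bz_j$ and mechanism of the form (3.1), with $g_j(z)=\log Z_j$. All $D$ models satisfy (C.1)–(C.3) and have the same observed law. ∎

### E. Proof of Theorem 5

Let $G_k(\beta')$ be the expectation of the vector in Step 2, evaluated at $\beta'$. Apply Hoeffding's inequality conditionally on the earlier blocks, and take a union bound. With probability at least $1-\alpha$, every block average is within $\varsigma/2$ of $G_k(\beta_k^{t-1})$ in every coordinate. We work on this event.

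*Length.* List the elements of $\hat S$ as $j_1,j_2,\dots$, in order of the round in which they first appear. Treat this sequence and the iterates as fixed, and take expectations over a new observation.

When $j_i$ first appears, all current iterates are supported on indices from earlier rounds. Hence $|E(z_{j_i}\psi)|\ge\varsigma/2$ for some function $\psi$ of $(u,o,z_{j_1},\dots,z_{j_{i-1}})$ with $|\psi|\le C$. Given $u$ and the earlier coordinates, $z_{j_i}$ is centered and bounded. Thus (A.3) gives

$$\mathcal I(z_{j_i};o\mid u,z_{j_1},\dots,z_{j_{i-1}})\ge c\varsigma^2.$$

By the chain rule and (A.4), $c\varsigma^2|\hat S|\le\mathcal I(z;o\mid u)\le C$. Therefore $|\hat S|\le Cs\,b^{-2}$.

*Coverage.* Let $G(\beta')=E[z\{I(y\le q(u)+z^\top\beta')-\tau\}]$. The best candidate $k$ satisfies $\|G_k(\beta')-G(\beta')\|_\infty\le C\delta$ for all $\beta'$. Hence

$$\|\tilde G_k^t-G(\beta_k^{t-1})\|_\infty\le2\varsigma.$$

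Put $\Delta=\beta'-\beta$. Conditions (C.1) and (C.3) give $\|G(\beta')\|_2\le C\|\Delta\|_2$. If $\|\Delta\|_2\le2A$, the Paley–Zygmund inequality also gives

$$\Delta^\top G(\beta')\ge A^{-1}E\big\{|\Delta^\top z|\min(|\Delta^\top z|,1/A)\big\}\ge c\|\Delta\|_2^2.$$

For a small step size $c_0$, there is thus $\varrho\in(0,1/2)$ with $\|\Delta-c_0G(\beta')\|_2\le(1-2\varrho)\|\Delta\|_2$.

Let $w$ be the vector before hard thresholding, let $J$ be the retained set, and put $J'=J\cup\operatorname{supp}\beta$. If $s'\ge p$, nothing is discarded. Otherwise $J'\setminus J$ has at most $s$ elements. The entry of $w$ at each of them is no larger in absolute value than any of the at least $s'-s$ retained entries outside $\operatorname{supp}\beta$. In both cases,

$$\|w_J-\beta\|_2\le\Big(1+\sqrt{s/(s'-s)}\Big)\|(w-\beta)_{J'}\|_2.$$

Choose $C_2$ so that the first factor is at most $1+\varrho$. As long as $\|\beta_k^{t-1}-\beta\|_2\le2A$, we obtain

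$$\|\beta_k^t-\beta\|_2\le(1-\varrho)\|\beta_k^{t-1}-\beta\|_2+C\sqrt s\,\varsigma.$$

For small $c_1$, induction gives $\|\beta_k^t-\beta\|_2\le(1-\varrho)^tA+b/4\le2A$. For large $C_1$ we get $\|\beta_k^T-\beta\|_2<b$. Thus $S_b\subset\operatorname{supp}\beta_k^T\subset\hat S$. ∎

## References

Appel, A., Kosoy, V. (2025). Regret bounds for robust online decision making. *Conference on Learning Theory*.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* **37**, 577–580.

Blanchet, J. H., Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Deng, J., Yang, X., Wang, Q. (2022). Surrogate space based dimension reduction for nonignorable nonresponse. *Computational Statistics and Data Analysis* **168**, 107374.

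Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Fan, J., Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics* **38**, 3567–3604.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, 42–47.

He, X., Wang, L., Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics* **41**, 342–369.

Jain, P., Tewari, A., Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems* **27**.

Kim, J. K., Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association* **106**, 157–165.

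Lattimore, T., György, A. (2021). Mirror descent and the information ratio. *Conference on Learning Theory*.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*.

Salem, R., Zygmund, A. (1947). On a theorem of Banach. *Proceedings of the National Academy of Sciences* **33**, 293–295.

Scharfstein, D. O., Rotnitzky, A., Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *Journal of the American Statistical Association* **94**, 1096–1120.

Shao, J., Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* **103**, 175–187.

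Verchand, K. A., Pensia, A., Haque, S., Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Xiong, W., Deng, D., Zhang, W., Wang, D. (in press). Adaptive estimation for high-dimensional quantile regression with misspecification and nonresponse. *Statistica Sinica*, doi:10.5705/ss.202024.0351.

Zhao, J., Yang, Y., Ning, Y. (2018). Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statistica Sinica* **28**, 2125–2148.
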